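# Sequential power-one tests for monotonicity and unimodality: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Ramdas (2026) showed that monotonicity on the nonnegative integers, and unimodality about a given integer, can each be tested by a supermartingale that grows exponentially under every alternative. We give a short proof. One explicit product bets against all the monotonicity constraints at once, so no mixture over locations or stakes is needed. The only limit theorem used is the i.i.d. strong law. We find the growth rate exactly: it is the sum of the terms whose supremum is the bound of Wang and Ramdas. The construction also handles an unknown mode.

## 1 Introduction

A sequential test of a null class $\mathcal P_0$ observes i.i.d. data $X_1,X_2,\dots$ and rejects at a stopping time $\tau$. It has level $\alpha$ and power one if

$$\mathbb P_P(\tau<\infty)\le\alpha\quad\text{for all }P\in\mathcal P_0,\qquad \mathbb P_Q(\tau<\infty)=1\quad\text{for all }Q\notin\mathcal P_0 .$$

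Nonparametric tests of this kind go back to Darling and Robbins (1968). They are now usually obtained from an *e-process*, a nonnegative adapted process whose null expectation is at most 1 at every stopping time. Rejecting when it reaches $1/\alpha$ has level $\alpha$, and has power one if the process diverges under every alternative. The basic example is a *test supermartingale*, a nonnegative process that starts at 1 and is a supermartingale under every null distribution.

Let $\mathcal M$ be the class of distributions on $\mathbb Z^{\ge0}$ with non-increasing mass function. Let $\mathcal D_\theta$ be the class of distributions on $\mathbb Z$ whose mass function is non-decreasing up to $\theta$ and non-increasing from $\theta$ on. For a distribution $Q$ with mass function $f_Q$, put

$$d_Q(m)=f_Q(m+1)-f_Q(m),\qquad s_Q(m)=f_Q(m+1)+f_Q(m),\qquad r_Q^\pm(m)=\frac{(d_Q(m)^\pm)^2}{2s_Q(m)},$$

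where $a^\pm=\max\{\pm a,0\}$ and $0/0=0$. The main result of Wang and Ramdas (2026, Theorems 2.3 and 2.4) has two parts.

- *(Monotonicity.)* There is a test supermartingale $(M_n)$ for $\mathcal M$ such that, almost surely under each $Q\notin\mathcal M$ on $\mathbb Z^{\ge0}$,
$$\liminf_{n\to\infty}\frac{\log M_n}{n}\ge\sup_{m\ge0}r_Q^+(m)>0. \tag{1}$$
- *($\theta$-unimodality.)* There is a test supermartingale $(J_n(\theta))$ for $\mathcal D_\theta$ such that, almost surely under each $Q\notin\mathcal D_\theta$ on $\mathbb Z$,
$$\liminf_{n\to\infty}\frac{\log J_n(\theta)}{n}\ge\max\Big\{\sup_{m\ge\theta}r_Q^+(m),\ \sup_{m<\theta}r_Q^-(m)\Big\}>0. \tag{2}$$

Their proof builds one process for each location $m$, analyses it by conditional variances and the martingale strong law, and then mixes over $m$. The processes as printed need a correction before they satisfy (1) and (2); see Section 3.1.

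We prove both parts with the stated constants, and with **each supremum replaced by a sum**. The key observation is that bets at neighbouring locations hedge one another, so all of them can be multiplied together.

Several general theorems bear on the problem. That of Ram and Ramdas (2026) requires a weakly compact null, which excludes $\mathcal M$ and $\mathcal D_\theta$. Ramdas (2026, Theorem 3.1) removes compactness by mixing over countably many scores and rational stakes. This gives the closest alternative proof, which we discuss in Section 3.2. Flynn, Larsson and Ramdas (2027) determine the growth rates of general mixtures. Ramdas (2026) and Degenne and Serré (2026) also show that on a countable space a single e-process attains the optimal rate under every alternative. We make no optimality claim for our rate.

The ingredients of our proof have earlier sources. Estimating the bet from past data goes back at least to Robbins and Siegmund (1974), and Wang and Ramdas use it too. The functions $1+t(x-1)-t(x)$ appear in their Section 5.2, as a description of the one-observation e-values for $\mathcal M$. The factor $e^{u-u^2/2}$ is familiar from de la Peña (1999), and our summation by parts is a discrete form of the identity behind score matching (Hyvärinen, 2005). Multiplication of negatively dependent e-values is studied by Chi, Ramdas and Wang (2022). Our contribution is the combination, and the proofs use no result from these papers.

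**Notations.** We write $\mathcal P(\mathbb Z)$ for the set of distributions on $\mathbb Z$. The empirical measure of $X_1,\dots,X_n$ is $\hat Q_n$, and $\hat Q_0$ is the point mass at 0. The filtration is the one generated by the data.

**Paper organization.** Section 2.1 proves (1), and Section 2.2 deduces (2). Section 2.3 treats an unknown mode. Section 3 discusses the original construction and compares the proofs. Appendix A contains two proofs that are not needed for (1) or (2).

## 2 Product e-processes on $\mathbb Z$

For $Q\in\mathcal P(\mathbb Z)$ and $m,x\in\mathbb Z$, define

$$\lambda_Q(m)=\frac{d_Q(m)^+}{s_Q(m)}\,\mathbf 1_{\{m\ge0\}},\qquad g_Q(x)=\lambda_Q(x-1)-\lambda_Q(x)-\frac{\lambda_Q(x-1)^2+\lambda_Q(x)^2}{2}. \tag{3}$$

Then $0\le\lambda_Q\le1$ and $-3/2\le g_Q\le1/2$, so all the series below converge absolutely.

### 2.1 Power-one e-process for $\mathcal M$

We begin with one observation. The null distribution is allowed to put arbitrary mass on the negative integers, which will be useful in Section 2.2.

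**Lemma 2.1.** *Let $P,Q\in\mathcal P(\mathbb Z)$, with $f_P$ non-increasing on $\mathbb Z^{\ge0}$. Then*

$$\mathbb E_P\,e^{g_Q(X)}\le1\qquad\text{and}\qquad \mathbb E_Q\,g_Q(X)=\sum_{m\ge0}r_Q^+(m).$$

*Proof.* Since $\cosh u\le e^{u^2/2}$, we have $e^{\pm u-u^2/2}\le e^{\pm u}/\cosh u=1\pm\tanh u$. With $t=\tanh\lambda_Q\ge0$, this gives

$$e^{g_Q(x)}\le\big(1+t(x-1)\big)\big(1-t(x)\big)\le1+t(x-1)-t(x). \tag{4}$$

After a shift of the summation index, the $P$-mean of the right side is $1+\sum_{m\ge0}t(m)\,d_P(m)\le1$. The same shift gives

$$\mathbb E_Q\,g_Q(X)=\sum_{m\ge0}\Big(\lambda_Q(m)\,d_Q(m)-\tfrac12\lambda_Q(m)^2s_Q(m)\Big)=\sum_{m\ge0}r_Q^+(m).\qquad\blacksquare$$

We now replace the unknown $Q$ by the empirical measure.

**Theorem 2.2 (Monotonicity).** *The process*

$$M_n=\exp\sum_{k=1}^n g_{\hat Q_{k-1}}(X_k) \tag{5}$$

*is a test supermartingale under every $P\in\mathcal P(\mathbb Z)$ with $f_P$ non-increasing on $\mathbb Z^{\ge0}$, in particular under every $P\in\mathcal M$. Under every $Q\in\mathcal P(\mathbb Z)$, almost surely,*

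$$\lim_{n\to\infty}\frac{\log M_n}{n}=\sum_{m\ge0}r_Q^+(m).$$

*Proof.* Since $X_k$ is independent of the past, the first claim follows from Lemma 2.1 with $\hat Q_{k-1}$ in place of $Q$.

Under $Q$, the strong law gives $\lambda_{\hat Q_n}(m)\to\lambda_Q(m)$ for all $m$, almost surely. (If $s_Q(m)=0$, neither $m$ nor $m+1$ is ever observed, and both sides vanish.) So the functions $\Delta_k=|g_{\hat Q_{k-1}}-g_Q|\le2$ tend to 0 pointwise. For every finite nonempty $A\subset\mathbb Z$,

$$\frac1n\sum_{k=1}^n\Delta_k(X_k)\le\frac1n\sum_{k=1}^n\max_{x\in A}\Delta_k(x)+2\hat Q_n(A^c)\longrightarrow2Q(A^c). \tag{6}$$

Letting $A\uparrow\mathbb Z$ shows that the left side tends to 0. Hence $n^{-1}\log M_n$ has the same limit as the i.i.d. average $n^{-1}\sum_{k\le n}g_Q(X_k)$. That limit is $\mathbb E_Q\,g_Q(X)$, which Lemma 2.1 evaluates. $\blacksquare$

A distribution $Q\notin\mathcal M$ on $\mathbb Z^{\ge0}$ has $r_Q^+(m)>0$ for some $m\ge0$, so (1) is proved. The sum is strictly larger than the supremum whenever monotonicity fails at two or more locations. The process is also easy to compute: the $k$-th update reads only the past counts at $X_k-1$, $X_k$ and $X_k+1$.

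The second inequality in (4) is what makes a mixture unnecessary. An observation $x$ wins the bet on the pair $(x-1,x)$ and loses the bet on $(x,x+1)$. The cross term in the product of the two bets is therefore never positive.

### 2.2 Power-one e-process for $\mathcal D_\theta$

Let $M_n^+(\theta)$ and $M_n^-(\theta)$ be the process (5) computed from the data $(X_k-\theta)$ and $(\theta-X_k)$ respectively, each with its own empirical measures. Define

$$R_Q(\theta)=\max\Big\{\sum_{m\ge\theta}r_Q^+(m),\ \sum_{m<\theta}r_Q^-(m)\Big\}.$$

This is positive exactly when $Q\notin\mathcal D_\theta$.

**Theorem 2.3 ($\theta$-unimodality).** *The process $J_n(\theta)=\frac12\big(M_n^+(\theta)+M_n^-(\theta)\big)$ is a test supermartingale for $\mathcal D_\theta$. Under every $Q\in\mathcal P(\mathbb Z)$, almost surely, $n^{-1}\log J_n(\theta)\to R_Q(\theta)$.*

*Proof.* Under $\mathcal D_\theta$, both $X-\theta$ and $\theta-X$ have mass functions that are non-increasing on $\mathbb Z^{\ge0}$. Theorem 2.2 then gives the first claim. It also shows that the growth rates of $M_n^\pm(\theta)$ under $Q$ are the two sums in $R_Q(\theta)$. Finally, $\log J_n(\theta)$ is within $\log2$ of the larger of $\log M_n^+(\theta)$ and $\log M_n^-(\theta)$. $\blacksquare$

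This proves (2) and completes the proof of the main result.

### 2.3 Unknown mode and mode estimation

Because no weights are attached to locations, the convergence in Theorem 2.3 is uniform in $\theta$. We verify this in Appendix A.1.

**Lemma 2.4.** *Under every $Q\in\mathcal P(\mathbb Z)$, almost surely,*

$$\sup_{\theta\in\mathbb Z}\Big|\frac{\log J_n(\theta)}{n}-R_Q(\theta)\Big|\to0 .$$

To test $\mathcal D_{\mathbb Z}=\bigcup_\theta\mathcal D_\theta$, Wang and Ramdas spend the first observation and part of the error budget on a finite confidence set for the mode. Lemma 2.4 lets us omit that step.

**Theorem 2.5 (Unimodality).** *The process $J_n=\inf_{\theta\in\mathbb Z}J_n(\theta)$ is an e-process for $\mathcal D_{\mathbb Z}$. Under every $Q\in\mathcal P(\mathbb Z)\setminus\mathcal D_{\mathbb Z}$, almost surely,*

$$\frac{\log J_n}{n}\to\inf_{\theta\in\mathbb Z}R_Q(\theta)>0 .$$

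*Proof.* Under $P\in\mathcal D_\theta$, the process is bounded above by the test supermartingale $J_n(\theta)$, so it is an e-process. The limit follows from Lemma 2.4.

It remains to prove positivity. Since $f_Q$ tends to 0 at both ends of $\mathbb Z$, the function $d_Q$ takes both signs. If all its positive values preceded all its negative values, then $Q$ would lie in $\mathcal D_\theta$ for $\theta=\min\{m:d_Q(m)<0\}$. So there are $i<j$ with $d_Q(i)<0<d_Q(j)$. Every $\theta$ satisfies $\theta\le j$ or $\theta>i$, and hence $R_Q(\theta)\ge\min\{r_Q^+(j),r_Q^-(i)\}>0$. $\blacksquare$

The same lemma gives exact recovery of the set of modes. The corresponding result of Wang and Ramdas, for their process, holds after intersecting with a bounded set.

**Corollary 2.6.** *Under $P\in\mathcal D_{\mathbb Z}$, almost surely, for all large $n$,*

$$\{\theta\in\mathbb Z:J_n(\theta)\le n^2\}=\{\theta\in\mathbb Z:P\in\mathcal D_\theta\}.$$

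*Proof.* The right side is the set of maximizers of $f_P$. It is a finite interval $\{a,\dots,b\}$ with $d_P(a-1)>0>d_P(b)$. For each $\theta$ in this interval, $J_n(\theta)$ is a nonnegative supermartingale and so is almost surely bounded. For every other $\theta$, we have $R_P(\theta)\ge\min\{r_P^+(a-1),r_P^-(b)\}>0$. By Lemma 2.4, all of these other processes exceed $n^2$ from some common time on. $\blacksquare$

## 3 Technical discussions

### 3.1 On the process of Wang and Ramdas

Let $h_m=\mathbf 1_{\{m+1\}}-\mathbf 1_{\{m\}}$. The original process has the form

$$\sum_{m\ge0}2^{-m-1}\prod_{k=1}^n\big(1+u_{k,m}\,h_m(X_k)\big), \tag{7}$$

with stakes $u_{k,m}=d_{\hat Q_{k-1}}(m)/(2s_{\hat Q_{k-1}}(m))$. We stated (1) and (2) as existence results because these stakes need two corrections.

First, negative stakes must be excluded. Otherwise, under the point mass at 0, which lies in $\mathcal M$, the factor for $m=0$ equals $3/2$ at every step after the first.

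Second, the stakes are too small to attain the constant in (1). Every factor is at most $3/2$, so the growth rate is at most $\log(3/2)<1/2$. Yet the bound in (1) equals $1/2$ for the point mass at 1. The discrepancy arises in their Lemma 2.1, where the maximum of $ud-u^2s$ is $d^2/(4s)$ rather than $d^2/(2s)$.

Neither point affects their qualitative conclusions, and their construction can be repaired. Let $N_n(x)$ be the number of $k\le n$ with $X_k=x$.

**Proposition 3.1.** *With the stakes*

$$u_{k,m}=\frac{\big(N_{k-1}(m+1)-N_{k-1}(m)\big)^+}{N_{k-1}(m+1)+N_{k-1}(m)+1},$$

*the process (7) is a test supermartingale for $\mathcal M$ and satisfies (1). The average of its two copies computed from $(X_k-\theta)$ and $(\theta-X_k)$ is a test supermartingale for $\mathcal D_\theta$ and satisfies (2).*

The proof, in Appendix A.2, also avoids the martingale strong law.

### 3.2 On the mixture proofs

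The argument of Ramdas (2026, Theorem 3.1) can be specialized to the scores $h_m$. It then mixes the products $\prod_k(1+uh_m(X_k))$ over all $m$ and all rational $u\in(0,1)$. As written, it gives a positive growth rate. To reach the constant in (1), one also approximates the optimal stake by rationals and replaces the quadratic bound used there by Pinsker's inequality. The three proofs for $\mathcal M$ compare as follows.

| | Wang and Ramdas, repaired | Ramdas, specialized | Theorem 2.2 |
|---|---|---|---|
| Auxiliary processes | one per location | one per location and rational stake | none |
| Stakes | estimated | mixed over | estimated |
| Strong laws used | i.i.d. and martingale | i.i.d. | i.i.d. |
| Rate obtained | supremum over locations | supremum over locations | sum over locations |

The specialized mixture argument is itself short, so our saving over it lies more in construction than in length. We need no enumeration, prior weights, infinite sum of supermartingales or rational approximation.

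## 4 Summary

The power-one theorem for discrete monotonicity follows from inequality (4), a shift of a summation index and the i.i.d. strong law. The resulting supermartingale is a single product, and its growth rate adds up the contributions of all violated constraints. Averaging two copies tests unimodality about a given mode, and minimizing over the mode tests unimodality itself.

## References

Chi, Z., Ramdas, A. and Wang, R. (2022). Multiple testing under negative dependence. arXiv:2212.09706.

Darling, D. A. and Robbins, H. (1968). Some nonparametric sequential tests with power one. *Proc. Natl. Acad. Sci. USA* 61, 804–809.

Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.* 27, 537–564.

Flynn, H., Larsson, M. and Ramdas, A. (2027). Asymptotic (in)consistency of the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406.

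Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 695–709.

Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.

Ramdas, A. (2026). A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.

Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests of power one. *Ann. Statist.* 2, 415–436.

Wang, H. and Ramdas, A. (2026). E-values and sequential power-one tests for monotonicity and unimodality. arXiv:2604.20612.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 2.4

By reflection and the last step in the proof of Theorem 2.3, it suffices to show that $n^{-1}\log M_n^+(\theta)\to\sum_{m\ge\theta}r_Q^+(m)$ uniformly in $\theta$.

Define $g_Q^\theta$ by (3), with $\mathbf 1_{\{m\ge\theta\}}$ in place of $\mathbf 1_{\{m\ge0\}}$. The first term of the sum in (5) is zero, so

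$$\log M_n^+(\theta)=\sum_{k=2}^n g^\theta_{\hat Q_{k-1}}(X_k).$$

For fixed $x$, the values $g^\theta_{\hat Q_{k-1}}(x)$ and $g_Q^\theta(x)$ depend on $\theta$ only through whether $\theta<x$, $\theta=x$ or $\theta>x$. Therefore the functions $\Delta_k=\sup_\theta|g^\theta_{\hat Q_{k-1}}-g_Q^\theta|\le2$ tend to 0 pointwise, almost surely, and (6) applies to them. By Lemma 2.1 applied to $X-\theta$, we have $\mathbb E_Q\,g_Q^\theta(X)=\sum_{m\ge\theta}r_Q^+(m)$. Since $|g_Q^\theta|\le3/2$,

$$\sup_\theta\Big|\frac{\log M_n^+(\theta)}{n}-\sum_{m\ge\theta}r_Q^+(m)\Big|\le\frac{3}{2n}+\frac1n\sum_{k=1}^n\Delta_k(X_k)+\frac32\sum_{x\in\mathbb Z}\big|f_{\hat Q_n}(x)-f_Q(x)\big| .$$

The middle term tends to 0 by (6). The last term tends to 0 by the strong law and Scheffé's lemma, which says that pointwise convergence of probability mass functions to a probability mass function implies convergence in $\ell^1$. $\blacksquare$

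### A.2 Proof of Proposition 3.1

The stakes are predictable and lie in $[0,1)$. If $f_P$ is non-increasing on $\mathbb Z^{\ge0}$, each factor in (7) has conditional mean $1+u_{k,m}d_P(m)\le1$. Each product is thus a test supermartingale, and so is their mixture, by monotone convergence.

Under $Q\in\mathcal P(\mathbb Z)$, fix $m\ge0$ with $d=d_Q(m)>0$, and put $s=s_Q(m)$. Almost surely $u_{k,m}\to u=d/s$, and so

$$\log\big(1+u_{k,m}h_m(X_k)\big)-\log\big(1+uh_m(X_k)\big)\to0 .$$

This holds also when $u=1$, because then $f_Q(m)=0$ and $m$ is never observed. By Cesàro averaging and the strong law, the $m$-th product has growth rate

$$f_Q(m)\log(1-u)+f_Q(m+1)\log(1+u)=\int_0^u\frac{d-sv}{1-v^2}\,\mathrm dv\ge\int_0^u(d-sv)\,\mathrm dv=r_Q^+(m),$$

where $0\log0=0$. The mixture is at least $2^{-m-1}$ times this product, and taking the supremum over $m$ gives (1). The claim for $\mathcal D_\theta$ follows as in Theorem 2.3. $\blacksquare$
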